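\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Descent}{\mathsf{Descent}}
\newcommand{\Attack}{\mathsf{Attack}}
\newcommand{\Ideal}{\mathsf{IdealAttack}}

\title{False Discovery by Gradient Descent:\\ A Short Proof that Interactive Data Analysis is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hardt and Ullman showed that, if one-way functions exist, no efficient algorithm holding $n$ samples can accurately answer $n^{3+o(1)}$ adaptively chosen statistical queries. Steinke and Ullman lowered the number of queries to $O(n^2)$. Both proofs use fingerprinting codes to trace the sample.

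We give a short proof of the theorem, with the quadratic bound, in which nothing is traced. The analyst keeps one weight for each member of the population and takes a gradient step after every answer. For as long as the answers are accurate, the weights move closer, in expectation, to a fixed vector, and this cannot go on for long. The analysis consists of one covariance computation, one telescoping sum, and the expansion of a square. The only outside result it needs is the existence of pseudorandom generators.
\end{abstract}

\section{Introduction}

A data set is rarely used only once. An analyst looks at one result before deciding what to compute next, and so may end up with findings that describe the sample but not the population. The standard model of this problem~\cite{DFH15,HU14} is built on statistical queries~\cite{Kea93}. An \emph{oracle} holds $n$ independent samples from an unknown distribution $\cD$ on $\bits^d$. An \emph{analyst} submits predicates one after another, and the oracle has to estimate the mean of each predicate under $\cD$.

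Efficient oracles can handle $\tilde\Omega(n^2)$ such queries~\cite{DFH15}. Hardt and Ullman~\cite{HU14} proved the first limit. Assuming one-way functions, and for $n$ any polynomial in $d$, no efficient oracle answers $n^{3+o(1)}$ queries to within $1/2000$ with probability $1-o(1)$. We give a new proof of their theorem, in the following stronger form.

\begin{theorem}\label{thm:main}
Suppose that one-way functions exist, and let $n=n(d)$ and $k=k(d)$ be polynomials. There is an efficient analyst making $k$ queries such that, for every efficient oracle given $n$ samples in $\bits^d$,
\[
\Pr[\text{all $k$ answers have error at most $1/32$}]\le \frac{640\,n^2}{k}+\negl(d).
\]
\end{theorem}

Thus $1280n^2$ queries force an inaccurate answer with probability at least $1/2-o(1)$, and $n^3$ queries do so with probability $1-O(1/n)$. The same argument needs no assumption when the dimension is large.

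\begin{theorem}\label{thm:it}
Let $k=1280n^2$ and $d=k+\lceil\log_2 2n\rceil$. No oracle given $n$ samples in $\bits^d$, whatever its running time, answers $k$ adaptive queries to within $1/32$ with probability greater than $1/2$.
\end{theorem}

The quadratic bounds in both theorems are due to Steinke and Ullman~\cite{SU15}. Our contribution is the attack and its analysis.

\subsection{Proof overview}

Take a population of $N=2n$ users, and let $S$ be the set of users in the sample. Suppose first that the oracle sees the values of a query only on $S$. The analyst keeps a weight $w_i\in[0,1]$ for each user, initially $1$. In each round it picks a random set $J$ of users, whose size is itself random. Users in $J$ get fair random signs, and every other user $i$ gets a sign with mean $w_i$. The query asks for the fraction of positive signs.

The analyst would like its weights to be the vector $u$ that is $0$ on $S$ and $1$ elsewhere. The oracle would then see fair signs whatever $J$ is, although the correct answer depends heavily on $|J|$. The analyst does not know $u$. It does know the error $e$ of each answer, and it moves $w$ a little along the vector $g$ obtained by multiplying the fair signs by $e$. Two facts show that $g$ points toward $u$ on average.
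\begin{enumerate}
\item $\E\langle u,g\rangle\ge 1/8$. A sign outside the sample moves the correct answer, and the oracle cannot follow it.
\item $\E\langle w,g\rangle$ is small if the oracle is accurate. The term of user $i$ is the change in the expected error when $i$ leaves $J$. These changes telescope to a difference of two expected errors.
\end{enumerate}
With step size $\Theta(1/n)$, it follows that $\|w-u\|^2$ drops by $\Omega(1/n)$ per round in expectation. It starts at $|S|\le n$ and cannot become negative, so the oracle lasts for $O(n^2)$ rounds.

To handle an oracle that can read the whole query, we mask each user's signs with a pseudorandom pad whose seed is part of that user's record.

\subsection{Connection to fingerprinting codes}

Hardt and Ullman recover the sample one point at a time. Each point costs a fresh robust fingerprinting code~\cite{BS98,Tar08,BUV14}, and a separate attack phase then exploits the recovered points. Steinke and Ullman use a single interactive code. It accuses users whose scores pass a threshold, and its analysis combines a tail bound for innocent users, a Fourier-analytic correlation bound, and a concentration bound for guilty users. The simplest version of this attack that we know is that of Nissim, Smith, Steinke, Stemmer and Ullman~\cite{NSSSU18}, who state it for oracles with post hoc generalization. They obtain the correlation from the fingerprinting lemma~\cite{DSSUV15,BSU17}, and they keep the accusations and the separate concentration arguments for the two kinds of users.

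Our proof has no accusations, so it needs no bound on false accusations. It has no recovery phase and no final query, and it uses no concentration inequality. One potential accounts for all users at once.

Two ideas do come from the fingerprinting literature: drawing queries with a random bias, and correlating the answers with each user's bits. Claim~\ref{clm:telescope} is a discrete relative of the fingerprinting lemma, with a hybrid argument in place of differentiation and integration by parts. We prove it in full.

\subsection{Related work}

The squared-distance potential is the classical one for the perceptron~\cite{Nov62} and for projected online gradient descent~\cite{Zin03}. Cohen and Stemmer~\cite{CS26} recently measured the progress of an adaptive attack by its distance from a hidden comparator. They attack linear $\ell_2$ sketches, using matrix multiplicative weights, a relative-entropy potential and concentration bounds. Gribelyuk et al.~\cite{GLL26} use reference weights and a potential on the oracle's side, to prove upper bounds.

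The passage from natural oracles to efficient ones in Section~\ref{sec:general} is not new. It follows~\cite{Ull13,HU14}, with pseudorandom pads as the encryption scheme; see also~\cite{NSSSU18}. The papers~\cite{HU14,SU15} also contain results on blatant non-privacy, and~\cite{SU15} covers oracles that may be wrong on a constant fraction of the queries. We do not reprove those extensions.

\section{Preliminaries}

We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm. A \emph{statistical query} is a predicate $q\colon\bits^d\to\bits$, given as a circuit, and $q(\cD)$ denotes its mean under $\cD$. We use the game of~\cite{HU14}, shown in Figure~\ref{fig:game}. Both players may be randomized and may keep state.

\begin{figure}[ht]
\begin{framed}
\noindent The analyst chooses a distribution $\cD$.\\
The oracle receives $n$ independent samples from $\cD$, which the analyst does not see.\\
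For $t=1,\dots,k$: the analyst sends a query $q_t$, and the oracle returns $a_t\in[0,1]$.
\end{framed}
\vspace{-5mm}
\caption{The accuracy game.}\label{fig:game}
\end{figure}

\begin{definition}
The \emph{error} in round $t$ is $|q_t(\cD)-a_t|$. An oracle is \emph{efficient} if it answers each query $q$ in time polynomial in $n$, $d$ and the size of $q$. An analyst is \emph{efficient} if it runs in time polynomial in $n$, $d$, $k$ and the length of the answers.
\end{definition}

From now on we set
\[
N=2n,\qquad \alpha=\frac1{32},\qquad \eta=\frac1{16N},
\]
and we call an answer \emph{wrong} if its error exceeds $\alpha$.

\section{Lower bound for natural oracles}\label{sec:natural}

Following~\cite{HU14}, we begin with oracles that cannot look outside their sample. This case contains the whole argument except for the cryptography.

\begin{definition}
An oracle is \emph{natural} if, in place of each query, it is shown only the values of that query on its sample points.
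\end{definition}

The attack is given in Figure~\ref{fig:descent}. Its distribution $\cD$ is uniform on $[N]$.

\begin{figure}[ht]
\begin{framed}
\noindent Start with $w=(1,\dots,1)\in[0,1]^N$. Repeat the following $k$ times.
\begin{enumerate}
\item Choose $j\in\{0,\dots,N\}$ uniformly, and then a uniform subset $J\subseteq[N]$ of size $j$.
\item Draw independent signs $x_1,\dots,x_N\in\{\pm1\}$, where $x_i$ has mean $0$ if $i\in J$ and mean $w_i$ if $i\notin J$.
\item Ask the query $q(i)=(1+x_i)/2$, and receive the answer $a$.
\item Let $e=\frac1N\sum_{i=1}^N\frac{1+x_i}{2}-a$. Let $g_i=e\,x_i$ for $i\in J$, and $g_i=0$ for $i\notin J$.
\item Replace $w$ by $w+\eta g$, and clip each coordinate to $[0,1]$.
\end{enumerate}
\end{framed}
\vspace{-5mm}
\caption{$\Descent[\cO]$.}\label{fig:descent}
\end{figure}

Fix the sample and the coins of a natural oracle. Let $S\subseteq[N]$ be the set of sampled users, so that $|S|\le n$. Define $u\in\bits^N$ by $u_i=0$ for $i\in S$ and $u_i=1$ for $i\notin S$.

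\subsection{Analysis of one round}

Consider one round, and condition on all earlier rounds. Then $w$ is fixed, and $a$ is a fixed function of $(x_i)_{i\in S}$. In particular, $e=q(\cD)-a\in[-1,1]$ is a fixed function of $x$. Let $\delta$ be the conditional probability that this round's answer is wrong.

We first show that $g$ has a large component along $u$.

\begin{claim}\label{clm:unseen}
$\E\langle u,g\rangle\ge 1/8$.
\end{claim}

\begin{proof}
Let $i\notin S$, and condition on a set $J$ that contains $i$. Then $x_i$ is a fair sign, independent of the other signs and hence of $a$. So only the term $x_i/2N$ of $e$ is correlated with $x_i$, and $\E[e\,x_i\mid J]=1/2N$. Since $\Pr[i\in J]=\E[j]/N=1/2$, we get $\E g_i=1/4N$. At least $N/2$ users lie outside $S$.
\end{proof}

Its component along $w$ is small unless the oracle risks a wrong answer.

\begin{claim}\label{clm:telescope}
$\E\langle w,g\rangle\le 2\alpha+(N+2)\delta$.
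\end{claim}

\begin{proof}
Let $h(J)=\E[e\mid J]$, and let $H_j$ be the average of $h$ over the sets of size $j$. Removing a user $i$ from $J$ changes the probability of the sign $x_i$ from $1/2$ to $(1+w_ix_i)/2$. It therefore multiplies the probability of each vector $x$ by $1+w_ix_i$, and so
\[
h(J\setminus\{i\})-h(J)=\E[e\,w_ix_i\mid J]\qquad\text{for } i\in J.
\]
Sum this over $i\in J$, and average over the sets $J$ of size $j\ge1$. Deleting a uniform element from a uniform $j$-set leaves a uniform $(j-1)$-set, so
\[
\E\big[\langle w,g\rangle \,\big|\, |J|=j\big]=j\,(H_{j-1}-H_j).
\]
When $j=0$ we have $g=0$. Averaging over $j$ gives
\[
\E\langle w,g\rangle=\frac1{N+1}\sum_{j=1}^N j\,(H_{j-1}-H_j)
=\frac1{N+1}\sum_{j=0}^N (H_j-H_N)=\E[e]-H_N .
\]
Now $\E[e]\le\alpha+\delta$. The event $|J|=N$ has probability $1/(N+1)$, so conditioned on it the answer is wrong with probability at most $(N+1)\delta$. Hence $-H_N\le\alpha+(N+1)\delta$.
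\end{proof}

\subsection{Putting it together}

\begin{theorem}\label{thm:natural}
For every natural oracle $\cO$ given $n$ samples, the probability that $\Descent[\cO]$ produces no wrong answer is at most $640n^2/k$.
\end{theorem}

\begin{proof}
Let $\Phi_t$ be the value of $\|w-u\|^2$ after $t$ rounds, so that $\Phi_0=|S|\le n$. Clipping cannot move $w$ farther from $u\in[0,1]^N$. Hence, in round $t$,
\[
\Phi_t\le\|w+\eta g-u\|^2=\Phi_{t-1}-2\eta\langle u-w,g\rangle+\eta^2\|g\|^2 .
\]
We have $\eta^2\|g\|^2\le\eta^2N=\eta/16$. Write $\delta_t$ for the value of $\delta$ in round $t$. By Claims~\ref{clm:unseen} and~\ref{clm:telescope},
\begin{equation}\label{eq:drift}
\begin{aligned}
\E[\Phi_t-\Phi_{t-1}\mid\text{earlier rounds}]
&\le-2\eta\Big(\frac18-\frac1{16}-(N+2)\delta_t\Big)+\frac{\eta}{16}\\
&=-\frac{\eta}{16}+2\eta(N+2)\delta_t .
\end{aligned}
\end{equation}

Let $\tau$ be the first round with a wrong answer, or $k$ if there is none. The event $\tau\ge t$ is determined by the rounds before $t$. We may therefore multiply \eqref{eq:drift} by its indicator, take expectations, and sum over $t\in[k]$. The left side becomes $\E[\Phi_\tau-\Phi_0]\ge-n$. On the right, $\E[\mathbf 1_{\tau\ge t}\,\delta_t]$ is the probability that the first wrong answer comes in round $t$, and these probabilities sum to at most $1$. Thus
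\[
-n\le-\frac{\eta}{16}\,\E[\tau]+2\eta(N+2),
\]
which gives
\[
\E[\tau]\le\frac{16n}{\eta}+32(N+2)=512n^2+64(n+1)\le640n^2 .
\]
If no answer is wrong then $\tau=k$, so this happens with probability at most $640n^2/k$. The bound holds for every fixing of the sample and of the oracle's coins, and hence also on average.
\end{proof}

\begin{remark}
For any smaller $\alpha>0$, take $\eta=1/(16\alpha^2N)$ and use $\E\|g\|^2\le N(\alpha^2+\delta)$. This adds $\eta\delta_t/(16\alpha^2)$ to the right side of \eqref{eq:drift} and gives $\E[\tau]\le512\alpha^2n^2+64(n+1)+\alpha^{-2}$. For $\alpha\ge n^{-1/2}$ the bound is $O(\alpha^2n^2)$, which matches the oracle of~\cite{GLL26} up to logarithmic factors.
\end{remark}

\section{Lower bound for all efficient oracles}\label{sec:general}

We now hide the signs of the users outside the sample, so that an efficient oracle can do no better than a natural one.

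\subsection{Pseudorandom generators}

We use the theorem of H{\aa}stad, Impagliazzo, Levin and Luby~\cite{HILL99}, in its standard form for polynomial output length and polynomially many independent seeds~\cite[Chapter~3]{Gol01}.

\begin{fact}\label{fact:prg}
Suppose that one-way functions exist, let $N$ and $k$ be polynomials in $d$, and let $\lambda=\lfloor d/2\rfloor$. There is a map $G\colon\bits^\lambda\to\{\pm1\}^k$, computable in time polynomial in $d$, with the following property. For independent uniform seeds $s_1,\dots,s_N$, every probabilistic polynomial-time algorithm has advantage $\negl(d)$ in distinguishing $(G(s_1),\dots,G(s_N))$ from $N$ independent uniform strings in $\{\pm1\}^k$.
\end{fact}

\subsection{Description of the attack}

The attack is given in Figure~\ref{fig:attack}. For large $d$, a pair $(i,s)\in[N]\times\bits^\lambda$ can be encoded in $d$ bits. We write $r(t)$ for the $t$-th sign of a string $r$.

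\begin{figure}[ht]
\begin{framed}
\noindent For each $i\in[N]$, draw a uniform seed $s_i\in\bits^\lambda$ and let $r_i=G(s_i)$.\\
Let $\cD$ be uniform on $\{(i,s_i):i\in[N]\}$, and give $\cO$ its $n$ samples.\\
Run $\Descent$, with step 3 of round $t$ replaced by the following.
\begin{enumerate}
\item[$3'$.] Let $c_i=x_i\,r_i(t)$ for all $i\in[N]$. Ask the query
\[
q_t(i,s)=\begin{cases}1&\text{if } G(s)(t)=c_i,\\0&\text{otherwise,}\end{cases}
\]
as a circuit built from $t$ and $c_1,\dots,c_N$ alone, and receive the answer $a$.
\end{enumerate}
\end{framed}
\vspace{-5mm}
\caption{$\Attack[\cO]$.}\label{fig:attack}
\end{figure}

Since $q_t(i,s_i)=(1+x_i)/2$, the number $e$ computed in step 4 is still $q_t(\cD)-a$. Let $Z$ be the event that $|e|\le\alpha$ in all $k$ rounds. In $\Attack$, this is the event that no answer is wrong.

The analyst is efficient. Each weight is $0$ or $1$ plus a sum of at most $k$ terms of the form $\pm\eta e$, so it is a rational number of polynomial length. All the random choices can be made from fair coins with total statistical error $2^{-d}$, which we absorb into $\negl(d)$.

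\subsection{Analysis of the attack}

Let $S$ be the set of indices in the sample. Define $\Ideal[\cO]$ like $\Attack[\cO]$, except that the pads $r_i$ with $i\notin S$ are independent uniform strings. The number $e$ is still given by the formula in step 4, and $Z$ is defined from it as before.

\begin{claim}\label{clm:ideal}
For every oracle $\cO$, we have $\Pr_{\Ideal[\cO]}[Z]\le640n^2/k$.
\end{claim}

\begin{proof}
Define a natural oracle $\cO'$ on $[N]$ as follows. Given a sample $i_1,\dots,i_n$, it draws a seed $s_i$ for each $i\in S$ and starts $\cO$ on the points $(i_1,s_{i_1}),\dots,(i_n,s_{i_n})$. In round $t$ it learns $(x_i)_{i\in S}$. It sets $c_i=x_i\,G(s_i)(t)$ for $i\in S$ and draws a fresh fair sign $c_i$ for each $i\notin S$. It passes the resulting circuit $q_t$ to $\cO$ and returns the answer.

In $\Ideal[\cO]$, the sign $r_i(t)$ of a user $i\notin S$ is uniform and is used only once. So the signs $(c_i)_{i\notin S}$ are uniform and independent of $J$, $x$, the sample and all earlier rounds, just as in this simulation. The sequence of values $e$ therefore has the same distribution in $\Ideal[\cO]$ as in $\Descent[\cO']$, and Theorem~\ref{thm:natural} applies.
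\end{proof}

\begin{claim}\label{clm:indist}
If $\cO$ is efficient, then $\big|\Pr_{\Attack[\cO]}[Z]-\Pr_{\Ideal[\cO]}[Z]\big|\le\negl(d)$.
\end{claim}

The reduction is given in Appendix~\ref{app:reduction}.

\subsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the analyst of Figure~\ref{fig:attack}. By Claims~\ref{clm:ideal} and~\ref{clm:indist}, an efficient oracle avoids a wrong answer with probability at most $640n^2/k+\negl(d)$.
\end{proof}

As in~\cite{HU14}, a stronger assumption allows a smaller dimension. The reduction runs in time polynomial in $n$, $k$ and $d$. So if distinguishers running in time $2^{\Omega(d)}$ have advantage $2^{-\Omega(d)}$ against $G$, the same proof works whenever $d=\omega(\log nk)$.

\subsection{An information-theoretic lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:it}]
Run $\Attack$ with $\lambda=k$ and with $G$ the map that rewrites $k$ bits as $k$ signs. A pair $(i,s)$ then fits in $d=k+\lceil\log_2N\rceil$ bits. The pads outside $S$ are already uniform, so $Z$ has the same probability in $\Attack$ as in $\Ideal$. By Claim~\ref{clm:ideal}, that probability is at most $640n^2/k=1/2$.
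\end{proof}

\appendix

\section{Security reduction from Section~\ref{sec:general}}\label{app:reduction}

\begin{proof}[Proof of Claim~\ref{clm:indist}]
We describe a distinguisher for Fact~\ref{fact:prg}. On input $r_1,\dots,r_N\in\{\pm1\}^k$, it draws $i_1,\dots,i_n$ independently and uniformly from $[N]$, and lets $S$ be the set of these indices. For each $i\in S$ it draws its own seed $s_i$ and overwrites $r_i$ with $G(s_i)$. It starts $\cO$ on $(i_1,s_{i_1}),\dots,(i_n,s_{i_n})$, plays the $k$ rounds of Figure~\ref{fig:attack} with the pads $r_1,\dots,r_N$, and accepts if $Z$ occurs.

Neither the circuits $q_t$ nor the numbers $e$ require a seed from outside $S$, so the distinguisher can do all this in time polynomial in $d$. If its inputs are independent outputs of $G$, it has run $\Attack[\cO]$. If they are uniform, it has run $\Ideal[\cO]$. Its advantage is therefore the difference in the claim, which is negligible by Fact~\ref{fact:prg}.
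\end{proof}

\end{document}
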